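# Near-Optimal Scheduling Mechanisms for Jobs with Uncertain Demands and No Slackness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptable parallel jobs with values, release times and hard deadlines on a cluster of capacity $C$. The work volume of a job is random and is revealed only when the job finishes. Jobs are independent, each uses at most $k$ servers at a time, and a running job may be dropped. Our main result is a randomized polynomial-time algorithm that obtains a $1-O(\sqrt{k/C})$ fraction of the expected welfare of the best adaptive policy. The bound holds for arbitrary known, finitely supported demand distributions. It needs no slackness and no additional resources, and it is independent of the time horizon, the number of jobs and their lengths. It also holds when jobs arrive online from known independent priors and the benchmark sees all arrivals in advance. In that setting the rate $\sqrt{k/C}$ is optimal.

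We then construct mechanisms, assuming that the cloud controls the release of results and that users cannot claim an earlier release time or a larger parallelism bound. Suppose that demand distributions are public, or that demands are deterministic and private. Then the same rate is achieved for welfare by an offline prior-free mechanism that is truthful in expectation, and for profit by an online Bayesian truthful mechanism. When the distributions themselves are private, an online Bayesian truthful mechanism loses an $O(\sqrt{(k/C)\log\log(C/k)})$ fraction of the welfare.

**Keywords:** Resource Allocation, Stochastic Scheduling, Truthful Mechanisms, Cloud Computing

## 1 Introduction

**Background and motivation.** Jain, Menache, Naor and Yaniv [17] proposed that a cloud should sell completion by a deadline and keep the freedom to choose when, and on how many servers, each job runs. They gave a truthful $\left(\frac{C}{C-k}\cdot\frac{s}{s-1}\right)$-approximation to the optimal welfare. Their result assumes that all jobs are available at time zero, that demands are known, and that every deadline is at least $s$ times the shortest running time of its job.

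In practice, a user rarely knows the demand of a job before running it. This difficulty is raised in [17], where it is handled for distributions that exceed their mean by a bounded factor, using slackness and resources generated on demand. The general case, and the case of private distributions, are left open. A cluster of fixed capacity must overbook, and it must decide adaptively which long-running jobs to abandon.

The natural approach is to solve a linear program that respects the capacity in expectation, scale it down, and follow it. A tight job, however, may be ruined by one overloaded slot. A union bound over $T$ slots gives a loss of order $\sqrt{(k/C)\log T}$ or more, which says nothing about a fixed cluster over a long horizon. We ask whether the single condition $k\ll C$ suffices for near-optimal scheduling.

Earlier Bayesian results concern non-preemptive jobs. Chawla et al. [7] obtain near-optimal welfare for known job lengths when the capacity is polynomial in the maximum length. Babaioff et al. [3] allow uncertain jobs and obtain constant and logarithmic factors with approximately truthful mechanisms. Appendix A discusses related work and the origins of the tools we use.

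**Our contributions.** Throughout, jobs are independent and may be dropped after they start.

- *Near-optimal scheduling under uncertainty.* Our algorithm, ShadowSchedule, obtains a $1-O(\sqrt{k/C})$ fraction of the welfare of the best adaptive policy, for arbitrary finitely supported demand distributions (Theorem 3.9). The hidden constant is absolute. It is also large, and we have not optimized it.
- *An optimal rate.* The algorithm works online with known priors, where no algorithm has a better rate even for deterministic demands (Theorem 5.1). The loss thus has the same order as in selling $C/k$ identical items to online buyers.
- *A rounding technique.* We give each job a *shadow*, a fictitious schedule derived from one price per slot. The slots of a job that are covered by its shadow can all be protected at once, however many there are. The rest of the shadow supplies spare slots, which repair losses in the unprotected slots.
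- *Incentive compatibility.* Under the reporting restrictions of Section 4.1, we obtain exactly truthful randomized mechanisms with the same rate, provided that demand distributions are public or demands are deterministic. One is offline and prior-free and maximizes welfare (Theorem 4.2). The other is online and Bayesian and maximizes profit, with arbitrary correlation among the parameters of a job (Theorem 4.3).
- *Private distributions.* In the Bayesian setting, users can be induced to report their demand distributions too. The welfare loss grows by a factor $O(\sqrt{\log\log(C/k)})$ (Theorem 6.1).

## 2 The Model

There are $T$ time slots, each of capacity $C$, and $n$ users with one job each. The *type* of a job is $\tau=(v,r,d,\kappa,F)$. It consists of a value $v\ge0$, a window of slots $[r,d]$, a parallelism bound $0<\kappa\le k$, and the distribution function $F$ of a positive *demand* $D$. The bound $k$ is public and $F$ has finite support. We write $S(w)=\Pr[D>w]$. Given the types, demands are independent.

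At the start of a slot, the scheduler gives each job whose window contains the slot an amount in $[0,\kappa]$, with total at most $C$. At the end of the slot, it learns which jobs have finished and what their demands were. Unused allocations are lost. A job yields $v$ if it receives $D$ units within its window, and nothing otherwise. The *welfare* is the total value obtained.

In the *offline* setting, all types are given at time zero. In the *online Bayesian* setting, the types are drawn independently from known, finitely supported priors, and a type is revealed at the start of its slot $r$. A type of value zero represents a user who does not show up.

Let $OPT$ be the maximum expected welfare of a policy that knows all types in advance and learns demands as described above. For deterministic demands, this is the expected optimum in hindsight. *Polynomial time* means expected time polynomial in $T$ and the input length, with all distributions listed explicitly.

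## 3 The ShadowSchedule Algorithm

We work in the online Bayesian setting, which includes the offline one. In this section we choose the unit of work so that $k=1/2$.

### 3.1 Preliminaries

A *plan* for a type is a function $y:\{1,\dots,T\}\to[0,\kappa]$ that vanishes outside $[r,d]$ and whose total is at most the largest possible demand. It specifies what the job receives while it is unfinished. Put
$$Y(t)=\sum_{t'\le t}y(t'),\qquad \sigma(t)=S(Y(t-1)).$$
A *scenario* $a$ consists of a user, a type of that user, and a plan for that type. Consider the relaxation
$$\begin{aligned}
\text{(P)}\qquad \max\ &\sum_a x_a\,v_a\,F_a(Y_a(T))\\
\text{s.t. }&\sum_{a\text{ of }(j,\tau)}x_a=\Pr[\tau_j=\tau]&&\forall j,\tau\\
&\sum_a x_a\,\sigma_a(t)\,y_a(t)\le C&&\forall t\\
&x\ge0.
\end{aligned}$$

**Lemma 3.1** *Every policy yields a feasible solution of (P) in which each type of each user completes with at least the same probability. Moreover, (P) is equivalent to a linear program of polynomial size, from which an optimal solution with polynomially many scenarios can be computed.*

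Proofs omitted from the text appear in Appendices B and C. Fix a feasible $x$ with polynomially many scenarios, and discard those with $x_a=0$. Upon arrival, a user draws a plan so that scenario $a$ has overall probability $x_a$. The job is *served* if it receives $\min\{D,Y(T)\}$ units. The construction below also permits $D=\infty$ with positive probability, which we use in Section 6.

We cut each nonzero plan into *phases*, covering the slots from $r$ to the last slot with $y(t)>0$. A new phase begins whenever $\sigma(t)$ has fallen to at most half its value at the start of the current phase. Phase $i$ has an interval $I_i$ and inherits $x_i,\kappa_i,y_i,\sigma_i$ from its scenario. Let $w_i$ and $w_i'$ be the planned cumulative work before and after it, and let $\bar\sigma_i=S(w_i)$. Then
$$0<\bar\sigma_i/2<\sigma_i(t)\le\bar\sigma_i\qquad(t\in I_i).\tag{1}$$

### 3.2 Shadows

**Lemma 3.2** *One can compute in polynomial time numbers $\alpha_i,\beta(t)$ such that the* shadows
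$$z_i(t)=\min\{1,\max\{0,\alpha_i-\beta(t)\}\}\quad(t\in I_i),\qquad z_i(t)=0\quad(t\notin I_i)$$
*satisfy, with $\mu_i(t)=x_i\kappa_i\sigma_i(t)z_i(t)$,*
$$\sum_{t\in I_i}\sigma_i(t)\kappa_iz_i(t)=\sum_{t\in I_i}\sigma_i(t)y_i(t)\quad\forall i,\qquad\qquad\sum_i\mu_i(t)\le C\quad\forall t.\tag{2}$$

**Proof.** Minimize $\frac12\sum_i\sum_{t\in I_i}x_i\kappa_i\sigma_i(t)z_i(t)^2$ subject to (2) and $0\le z_i(t)\le1$. The choice $z_i=y_i/\kappa_i$ on $I_i$ is feasible. A convex quadratic program can be solved exactly, with its multipliers, in polynomial time [19]. Let the multipliers of (2) be $-x_i\alpha_i$ and $\beta(t)$. The optimal $z_i(t)$ then minimizes $z^2/2-(\alpha_i-\beta(t))z$ over $[0,1]$. $\square$

For each phase $i$ of its plan, a job draws an independent uniform $U\in(0,1)$ and defines the *core*
$$K=\{t\in I_i:\beta(t)<\alpha_i-U\}.$$
Thus $\Pr[t\in K]=z_i(t)$.

Order the slots by $\beta$, breaking ties by index, and call those earlier in this order *cheaper*. Let $c(i)$ be the cheapest slot of $I_i$. Fix a total order $\prec$ on all phases in which a phase with a cheaper $c(i)$ comes first. The *anchors* of $i$ are $c(i)$ and the nearest cheaper slot on each side of it, where these exist.

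**Lemma 3.3** *If $i'\prec i$ and a core $K'$ of $i'$ meets $I_i$, then $K'$ contains an anchor of $i$.*

**Proof.** Let $t\in K'\cap I_i$. Every anchor has price at most $\beta(t)$, so it suffices to find an anchor in $I_{i'}$. If $c(i')=c(i)$, we are done. Otherwise $c(i')$ is cheaper than $c(i)$ and lies, say, to its left. The left anchor then exists and lies to the left of $I_i$. It therefore belongs to $[c(i'),t]\subseteq I_{i'}$. $\square$

Three slots thus account for all earlier cores that can interfere with a phase. This is what removes the dependence on $T$.

### 3.3 Grades and Floors

To avoid a logarithmic loss, we concentrate the damage from overloads on a small random set of jobs. Fix an integer $q\ge1$; only Section 6 uses $q>1$. For a sufficiently large absolute constant $c_0$, choose a rational $\varepsilon>0$ with
$$c_0\ln(3q)\le\varepsilon^2C\le2c_0\ln(3q),\qquad\text{and put }\ \delta_q=128\varepsilon.$$
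We assume $\delta_q<1$, since otherwise our bounds are vacuous. Define
$$\lambda_h=8^h\varepsilon,\qquad\gamma_h=16^{-h-2},\qquad\theta_h=(1-2^{-h})\,\varepsilon C/4,\qquad X_h=4^h\varepsilon^2C.$$
Let $H\ge2$ be the largest integer with $\lambda_H\le1/2$. Each job independently draws a *grade* $g\in\{0,\dots,H\}$, with $\Pr[g<h]=\lambda_h$ for $1\le h\le H$. Jobs of grade zero are rejected. For $1\le h\le H$,
$$\Pr[g=h]\le16\lambda_h,\qquad\theta_h-\theta_{h-1}=\frac{X_h}{4\lambda_h},\qquad\Gamma:=\sum_{h'=1}^H\Pr[g=h']\gamma_{h'}\le\frac{\varepsilon}{16}.\tag{3}$$

A job that falls behind its plan is more likely to be unfinished than (P) assumed, so it creates extra load. We deal with this by fixing in advance a *floor* $\ell(t)$, the work that the job must have received before slot $t$. Requests in slot $t$ will be damped by the factor
$$\pi(t)=\sigma(t)/S(\ell(t)).$$

Fix a phase and a grade $h\ge1$, and omit their indices. Let $I=[t_0,t_1]$. Define
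$$b(t)=z(t)(\kappa-y(t)),\qquad Q=\frac1{\bar\sigma}\sum_{t\in I}\sigma(t)b(t).$$
By (2), we also have $Q=\frac1{\bar\sigma}\sum_{t\in I}\sigma(t)y(t)(1-z(t))$. In words, the spare part of the shadow balances the uncovered part of the plan. By (1),
$$\sum_{t\in I}b(t)\le2Q,\qquad\sum_{t\in I}y(t)(1-z(t))\le2Q.\tag{4}$$
We define the floor and a profile $\tilde y$ in two cases.

*Rigid phases* ($\gamma Q\le2\kappa$). Cut $I$ into subintervals, starting a new one whenever $\sigma$ has fallen by a factor of more than $1+\gamma$ since the start of the current one. By (1), there are at most $2/\gamma$ subintervals. Let $\ell(t)$ be the planned work before the subinterval containing $t$, so that $(1+\gamma)\pi(t)\ge1$.

On each subinterval, $y$ lies in the polytope of vectors with entries in $[0,\kappa]$ and the same sum. Draw a vertex $\tilde y$ of this polytope with mean $y$, independently of all other draws. A vertex has at most one entry outside $\{0,\kappa\}$.

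*Flexible phases* ($\gamma Q>2\kappa$). Let $\tilde y=y$ and $A=\gamma Q/2$. Start from $L(t_0-1)=w-A$ and define successively
$$\ell(t)=\min\{Y(t-1),\max\{w,L(t-1)\}\},\qquad\rho(t)=\pi(t)\big(y(t)+\gamma b(t)\big),\qquad L(t)=L(t-1)+\rho(t).$$
This describes a job that starts $A$ units behind and uses its spare slots.

In both cases, $\ell$ is deterministic and nondecreasing, with $w\le\ell(t)\le Y(t-1)$. Hence $\pi(t)\le1$, and in a flexible phase $\rho(t)\le\kappa$.

**Lemma 3.4** *In a flexible phase, $L(t_1)\ge w'$.*

**Proof.** If $L(t-1)\ge Y(t-1)$, then $\pi(t)=1$ and $L(t)\ge Y(t)$. So if the lemma fails, then $L<Y$ throughout. With $\tilde S(u)=S(\max\{u,w\})$, we then have
$$\sum_{t\in I}\rho(t)\tilde S(L(t-1))=\sum_{t\in I}\sigma(t)\big(y(t)+\gamma b(t)\big)\ \ge\ \int_w^{w'}S(u)\,du+\gamma Q\bar\sigma.$$
The left side is an upper Riemann sum of the nonincreasing function $\tilde S\le\bar\sigma$. Its mesh is at most $\kappa$, and its range lies in $[w-A,w']$. It is therefore at most $A\bar\sigma+\int_w^{w'}S(u)\,du+\kappa\bar\sigma$. This contradicts $A+\kappa<\gamma Q$. $\square$

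### 3.4 The Algorithm

Upon arrival, a job draws its plan, grade, cores and profiles $\tilde y$. In slot $t$, ShadowSchedule considers the jobs of positive grade that have a phase containing $t$, and performs five steps.

1. **Dropping.** An unfinished job that has received less than $\ell(t)$ is dropped, unless it was dropped earlier. From then on, its demand is replaced by a fresh sample from its distribution, conditioned on exceeding the work it has received.
2. **Requests.** A job is *present* if its demand exceeds $\ell(t)$. By step 1, the scheduler knows which jobs are present. Finished and dropped jobs may be present. A present job has a *base request* $(1+\gamma)\pi(t)\tilde y(t)$ and a *spare request* $\gamma\pi(t)b(t)$. If $t$ is in its core, it also has a *token* of size $(1+\gamma)\pi(t)\kappa$.
3. **Tokens.** Scan the phases in the order $\prec$. Let $E(i)$ be the total size of the tokens granted before phase $i$ in this slot, minus $(1-\varepsilon)\sum_{i'\prec i}\mu_{i'}(t)$. A token of grade $h$ in phase $i$ is granted if and only if $E(i)\le\theta_h$. In that case, the job's base request is met.
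4. **Open requests.** The *open request* of a job is its spare request, plus its base request if $t$ is outside its core. Use the capacity left by the base requests of step 3 to meet open requests, in nonincreasing order of grade.
5. **Execution.** A job uses what it is given, up to $\kappa$ per slot and $Y(T)$ in total. Capacity given to finished or dropped jobs stays idle.

Every token and every open request has size at most one. The total size $G$ of the granted tokens satisfies
$$G\le(1-\varepsilon)\sum_i\mu_i(t)+\varepsilon C/4+1\le C.\tag{5}$$
A base request never exceeds its token, so the schedule is always feasible.

**Analysis.** Fix a user $j$. When another job is dropped, its replacement demand has the same conditional law as its true demand, which is never examined again. Also, $j$'s own replacement is irrelevant to whether $j$ is served. We may therefore analyze the run in which every replacement equals the true demand. In this run, the tokens and requests of a user depend only on that user's draws, so they are independent across users. Moreover, given the scenario, grade, cores and profiles of a user other than $j$,
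$$\pi(t)\Pr[\text{present at }t]=\sigma(t).\tag{6}$$

For a sum $N$ of independent $[0,1]$ variables, $0<\lambda\le1$ and $u>0$, the Chernoff bounds give
$$\Pr\big[N>(1+\lambda)\mathbb EN+u/\lambda\big]\le e^{-u},\qquad\Pr\big[N<\mathbb EN-\sqrt{2u\,\mathbb EN}\big]\le e^{-u}.\tag{7}$$
The second implies $\Pr[N<(1-\lambda)\mathbb EN-u/\lambda]\le e^{-u}$. We need a uniform version of the first.

**Lemma 3.5** *Let $\Phi_1,\dots,\Phi_4$ be finite totally ordered sets. Each user independently draws a finite set of items. An item has a weight $\omega\in[0,1]$ and nondecreasing functions $f_a:\Phi_a\to[0,1]$, for $a=1,\dots,4$. Suppose that the expected total weight of all items is at most $M$. For $\varphi\in\prod_a\Phi_a$, let*
$$N(\varphi)=\sum_{\text{users}}\ \max_{\text{items of the user}}\ \omega\prod_af_a(\varphi_a),$$
*where an empty maximum is zero. For $0<\lambda\le1$ and $u>0$, with probability at least $1-e^{-u}$, every $\varphi$ satisfies*
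$$N(\varphi)\le(1+\lambda)\mathbb EN(\varphi)+O\big(u+\ln(2+\lambda^2M)\big)/\lambda.$$

A *block* is a set $J$ of phases that are consecutive in $\prec$. Let $N_h(J,t)$ be the total size of the tokens in slot $t$ that belong to phases in $J$ and to users other than $j$ of grade at least $h$. Call $J$ *$h$-heavy at $t$* if
$$N_h(J,t)>(1-\varepsilon)\sum_{i\in J}\mu_i(t)+\frac{X_h}{4\lambda_h}-2.$$

**Lemma 3.6** *Let $1\le h\le H$.*

*(a) If a token of grade at least $h$ in phase $i$ is refused at $t$, then some block ending immediately before $i$ is $h$-heavy at $t$.*

*(b) For a fixed phase $i$, the probability that some block ending immediately before $i$ is $h$-heavy at some $t\in I_i$ is $e^{-\Omega(X_h)}$.*

*(c) For a fixed slot $t$, the probability that some block is $h$-heavy at $t$ is $e^{-\Omega(X_h)}$.*

**Proof.** (a) We have $E(i)>\theta_h$, whereas $E=0$ at the first phase. Let $i_0\prec i$ be the last phase with $E(i_0)\le\theta_{h-1}$, and let $J$ consist of the phases strictly between $i_0$ and $i$. All tokens granted in $J$ have grade at least $h$. The token of $i_0$ and that of $j$ contribute at most one each. Hence
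$$\theta_h-\theta_{h-1}<E(i)-E(i_0)\le2+N_h(J,t)-(1-\varepsilon)\sum_{i'\in J}\mu_{i'}(t),$$
and $J$ is $h$-heavy by (3).

(b) Put $\lambda=\lambda_h/2$. By (6), $\mathbb EN_h(J,t)\le(1-\lambda_h+\Gamma)\sum_{i'\in J}\mu_{i'}(t)$. Also $(1+\lambda)(1-\lambda_h+\Gamma)\le1-\varepsilon$. Since $X_h\ge c_0$, a heavy block satisfies
$$N_h(J,t)>(1+\lambda)\mathbb EN_h(J,t)+\frac{X_h}{16\lambda}.\tag{8}$$

We apply Lemma 3.5. A user other than $j$, of grade at least $h$, has one item for each phase $i'\prec i$ of its plan whose core meets $I_i$. In the notation of that phase, the item has weight $(1+\gamma)\kappa\,\mathbf 1[D>w]$. By Lemma 3.3, (1) and (2), the expected total weight is at most
$$\sum_{\text{anchors }t\text{ of }i}\ \sum_{i'}x_{i'}z_{i'}(t)\cdot2\kappa_{i'}\bar\sigma_{i'}\le12C.$$

The four coordinates are two slots, a price from $\{\beta(t)\}_t$, and a phase. The functions are as follows.

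- $f_1(t)=\bar\sigma/(2S(\ell(t)))$ on $I_{i'}$. It is zero before $I_{i'}$ and one after it.
- $f_2(t)=\mathbf 1[D>\ell(t)]\,\sigma(t)/\bar\sigma$ on $I_{i'}$. It is one before $I_{i'}$ and zero after it.
- $f_3(\beta)=\mathbf 1[\beta<\alpha_{i'}-U]$.
- $f_4(p)=\mathbf 1[p\preceq i']$.

All take values in $[0,1]$. The first is nondecreasing, and the others become so when we reverse the orders of their domains.

Let $t\in I_i$, and let $J$ be a block that starts at $p$ and ends immediately before $i$. At most one phase of a plan contains $t$, so $N(t,t,\beta(t),p)=N_h(J,t)/2$. With $M=12C$, we have $\lambda^2M\le3X_h^3$. For large $c_0$, Lemma 3.5 with $u$ a small constant multiple of $X_h$ therefore excludes (8) for all such $J$ and $t$.

(c) Take as items the tokens in slot $t$ of users other than $j$ of grade at least $h$, weighted by size. Their expected total weight is at most $2C$. Use the functions $\mathbf 1[p\preceq i']$ and $\mathbf 1[i'\preceq p']$ for the two ends $p,p'$ of a block, and two functions equal to one. Lemma 3.5 again excludes (8). $\square$

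Tokens may reserve capacity that their holders do not use. The next lemma shows that the unused capacity suffices for the open requests.

**Lemma 3.7** *For each $2\le h\le H$ and each slot $t$, there is an event of probability $e^{-\Omega(X_h)}$, determined by the users other than $j$, outside which all open requests of grade at least $h$ are met at $t$.*

**Proof.** Summing over the phases that contain $t$, define
$$\nu_1=\sum_ix_i\sigma_iz_iy_i,\qquad\nu_2=\sum_ix_i\sigma_i(1-z_i)y_i,\qquad\nu_3=\sum_ix_i\sigma_iz_i(\kappa_i-y_i).$$
We have $\nu_1+\nu_2\le C$ by (P), and $\nu_1+\nu_3=\sum_i\mu_i(t)\le C$ by (2). Hence $\nu_2$ and $\nu_3$ are both at most $\nu:=C-\nu_1$. Put $\lambda=\lambda_{h-1}=\lambda_h/8$.

Among the users other than $j$, let $R$ be the sum of token minus base request over all token holders of grade at least $h-1$. Let $V$ be the sum of the open requests of the users other than $j$ of grade at least $h$. User $j$ contributes at most one to $\nu_3$. Thus (6) gives
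$$\mathbb ER\ge(1-\lambda)\nu_3-1,\qquad\mathbb EV\le(1-8\lambda+\Gamma)\nu_2+\Gamma\nu_3\le(1-7\lambda)\nu.$$
Apply (7) with $u=\lambda\varepsilon C/4=\Omega(X_h)$, and Lemma 3.6(c) with grade $h-1$. Except with probability $e^{-\Omega(X_h)}$, no block is $(h-1)$-heavy at $t$, and
$$R\ge\nu_3-2\lambda\nu-1-\varepsilon C/4,\qquad V\le(1-6\lambda)\nu+\varepsilon C/4.$$
By Lemma 3.6(a), all tokens of grade at least $h-1$ are then granted, so step 3 uses at most $G-R$ capacity. Allowing one more unit for the open request of $j$, (5) gives
$$G-R+V+1\le(1-\varepsilon)\nu_1+(1-4\lambda)\nu+\tfrac34\varepsilon C+3\le(1-\varepsilon)C+\tfrac34\varepsilon C+3\le C.\qquad\square$$

**Theorem 3.8** *Fix a user $j$, a scenario of $j$, and any demand $D\in(0,\infty]$ for its job, possibly outside the support. Let $m$ be the number of phases of the plan with $w_i<D$. If the other users' scenarios and demands are drawn as specified, then $j$ is served with probability at least $1-\delta_q\lceil m/q\rceil$.*

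**Proof.** If $m=0$, the plan is zero and there is nothing to prove. Otherwise, condition on $j$ having grade $h\ge2$. Let $p_h=e^{-\Omega(X_h)}$ bound the probabilities in Lemmas 3.6(b) and 3.7. Call a slot *bad* if its event in Lemma 3.7 occurs. Bad slots are independent of $j$'s cores and profiles.

A phase of $j$ *fails* if the event of Lemma 3.6(b) occurs for it, or if one of the following holds.

- The phase is rigid, and some bad slot $t\in I\setminus K$ has $\tilde y(t)>0$. By (4), the expected number of slots in $I\setminus K$ with $\tilde y(t)>0$ is at most $2/\gamma+2Q/\kappa\le6/\gamma$. So this has probability at most $6p_h/\gamma$.
- The phase is flexible, and the sum of $y(t)\mathbf 1[t\notin K]+\gamma b(t)$ over its bad slots exceeds $A$. By (4), this sum has mean at most $4Qp_h$. So this has probability at most $8p_h/\gamma$.

Suppose that the job enters a phase with at least $w$ units and that the phase does not fail. All its tokens are granted, by Lemma 3.6(a). Until the job is served, it progresses as follows.

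In a rigid phase, it receives at least $\tilde y(t)$ in every slot, because $(1+\gamma)\pi(t)\ge1$. It therefore stays at or above the floor and reaches $w'$.

In a flexible phase, it receives at least $\rho(t)$ in a slot that is not bad, and at least $\rho(t)-y(t)\mathbf 1[t\notin K]-\gamma b(t)$ in a bad slot. Its work after slot $t$ is thus at least $\max\{w,L(t)\}$. It stays at or above the floor, and it reaches $w'$ by Lemma 3.4.

Hence the job is served unless one of its first $m$ phases fails. Since $X_h\ge4^hc_0\ln(3q)$, a phase fails with probability at most $9p_h/\gamma_h\le16^{-h}/q$ when $c_0$ is large. Averaging over grades by (3), the job is not served with probability at most
$$\lambda_2+\sum_{h\ge2}16\lambda_h\cdot\frac{m}{16^hq}\le64\varepsilon+\frac{8\varepsilon m}{q}\le\delta_q\lceil m/q\rceil.\qquad\square$$

In the original units, $\delta_q=O(\sqrt{(k/C)\ln(3q)})$.

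**Theorem 3.9** *With $q=1$, ShadowSchedule completes a job with probability at least $(1-2\delta_1)F(Y(T))$, given its scenario. Applied to an optimal solution of (P), it runs in polynomial time and obtains expected welfare at least $\big(1-O(\sqrt{k/C})\big)OPT$, in both the offline and the online Bayesian settings.*

**Proof.** Let $f=F(Y(T))$. Along a plan, the values $\bar\sigma_i$ start at one and at least halve from each phase to the next. Hence
$$\mathbb E\big[m\,\mathbf 1[D\le Y(T)]\big]=\sum_i\big(\bar\sigma_i-(1-f)\big)\le\sum_i\bar\sigma_if\le2f.$$
The first claim follows from Theorem 3.8, and the welfare bound from Lemma 3.1. There are polynomially many phases, and all floors and requests have polynomial encoding length. $\square$

## 4 Incentive Compatible Mechanisms

### 4.1 Preliminaries

Users now report their types, without observing the system, and maximize expected value minus expected payment. Payments are nonnegative. As in [2], results are released only at the reported deadline, and a user cannot report an earlier release time. We also assume that the cloud may withhold results and that a user cannot overstate its parallelism bound. The latter can be checked by having the job start that many workers; it is not assumed in [17].

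This section considers the two information models of [17].

- *Public distributions.* Each user's $F$ is fixed and commonly known, while $v,r,d,\kappa$ are private.
- *Deterministic demands.* All of $v,r,d,\kappa,D$ are private. A mechanism runs each job as though its reported demand were the true one.

A report $\tau'$ is *harder* than $\tau$ if $r'\ge r$, $d'\le d$, $\kappa'\le\kappa$, and, in the second model, $D'\ge D$. Our mechanisms give a user no value from any other admissible report.

A mechanism is *truthful in expectation* if truth-telling is optimal against all admissible reports of the others. It is *Bayesian truthful* if truth-telling is optimal when the others report truthfully; in this case reports are restricted to the support of the prior. It is *individually rational* if every truthful type has nonnegative expected utility.

We assume that $C/k$ is large enough that $\delta_q\le1/8$. Otherwise, our bounds are met by serving nobody. Exact truthfulness requires exact completion probabilities, which we obtain by withholding a small fraction of the results.

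**Lemma 4.1** *Let $0<\zeta\le1/4$ be known. Given a coin of unknown bias $p\le\zeta$, one can toss a coin of bias $(1-2\zeta)/(1-p)$ using $O(1)$ tosses in expectation.*

Given a scenario with $F(Y(T))>0$, let $p$ be the probability that the job is not served, conditioned on $D\le Y(T)$. Theorem 3.9 gives $p\le2\delta_1$, and a simulation with fresh draws provides a coin of bias $p$. We release a completed job's result with probability $(1-4\delta_1)/(1-p)$. The result is then released with probability exactly $(1-4\delta_1)F(Y(T))$. We call this the *exact implementation* of $x$.

### 4.2 Welfare Maximization without Priors

**Theorem 4.2** *In the offline setting, in either information model, there is a polynomial-time, individually rational mechanism that is truthful in expectation and has expected welfare at least $\big(1-O(\sqrt{k/C})\big)OPT$.*

**Proof.** Solve (P) for the reported types and use the exact implementation of the optimum $x$. Let $W_{-j}(x)$ be the contribution of the users other than $j$ to the objective, and let $W^*_{-j}$ be the optimum without $j$. Charge $j$ the amount $(1-4\delta_1)(W^*_{-j}-W_{-j}(x))\ge0$.

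In both models, the law of the run is determined by the reports. Suppose that a report of $j$ leads to a solution $x'$. Let $f'$ be $j$'s completion probability in $x'$ if the report is harder than the truth, and zero otherwise. The expected utility of $j$ is
$$(1-4\delta_1)\big(v_jf'+W_{-j}(x')-W^*_{-j}\big).$$
If the report is harder, truncate $j$'s plans at its largest true demand. Otherwise, replace them by the zero plan. This gives a feasible solution of the program in which $j$ is truthful, with value at least $v_jf'+W_{-j}(x')$. Truth-telling attains the optimum of that program, which is at least $W^*_{-j}$. This proves truthfulness and individual rationality. The welfare bound follows from Lemma 3.1. $\square$

### 4.3 Profit Maximization in Bayesian Settings

The reduction to virtual values in [17] uses one value distribution per user, whatever the other parameters of the job. We allow a user's parameters to be arbitrarily correlated, as value and deadline are in the FedEx problem [12].

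**Theorem 4.3** *In the online Bayesian setting, in either information model, there is a polynomial-time, Bayesian truthful, individually rational mechanism whose expected revenue is at least a $1-O(\sqrt{k/C})$ fraction of that of every Bayesian truthful, individually rational mechanism, including offline ones.*

**Proof.** Add variables $f_{j\tau},p_{j\tau}\ge0$ to (P), representing the probability of obtaining the result and the expected payment. Maximize $\sum_{j,\tau}\Pr[\tau_j=\tau]\,p_{j\tau}$ subject to the constraints of (P) and
$$\Pr[\tau_j=\tau]\,f_{j\tau}\le\sum_{a\text{ of }(j,\tau)}x_aF_a(Y_a(T)),\qquad v_\tau f_{j\tau}-p_{j\tau}\ge0,$$
$$v_\tau f_{j\tau}-p_{j\tau}\ge v_\tau f_{j\tau'}-p_{j\tau'}\qquad\text{whenever $\tau'$ is harder than $\tau$}.$$
By Lemma 3.1, every competing mechanism gives a feasible solution, and the program can be solved in polynomial time.

Use the exact implementation of an optimal $x$. Withhold additional results so that report $\tau$ obtains its result with probability exactly $(1-4\delta_1)f_{j\tau}$, and charge $(1-4\delta_1)p_{j\tau}$. The revenue and the utilities of truthful and harder reports are all scaled by $1-4\delta_1$. Every other report has nonpositive utility. $\square$

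## 5 Lower Bounds

**Theorem 5.1** *Let $k=1$ and let $C$ be an even integer.*

*(a) There is an online Bayesian instance with deterministic demands on which every online algorithm obtains at most $(1-\Omega(1/\sqrt C))OPT$.*

*(b) There is an offline instance with a common window on which $OPT$ is at most a $1-\Omega(1/\sqrt C)$ fraction of the optimum of (P).*

**Proof.** Let $T=2$, let all parallelism bounds be one, and let $N\sim\mathrm{Bin}(C,1/2)$.

(a) There are $C$ short jobs with window $\{1\}$, demand one and value one. There are $C$ long jobs with window $\{1,2\}$, demand two and value two. Finally, $N$ jobs arrive with window $\{2\}$, demand one and value two. Knowing $N$, one obtains $2C+N$ by running $C-N$ long jobs. An online algorithm that gives a full unit to $B$ long jobs in slot one obtains at most
$$C-B+2\min\{C,B+N\}=2C+N-|C-N-B|.$$
Since $B$ is independent of $N$, the expected loss is $\Omega(\sqrt C)$, while $OPT=O(C)$.

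(b) All jobs have window $\{1,2\}$ and value one. There are $C$ jobs with demand uniform on $\{1,2\}$ and $C/2$ jobs with demand one. Program (P) completes all of them, by starting the first group in slot one and the second in slot two. The actual total demand is $3C/2+N$, and the total capacity is $2C$. Every policy therefore misses at least $\max\{0,N-C/2\}/2$ jobs, which is $\Omega(\sqrt C)$ in expectation. $\square$

## 6 Extension: Private Demand Distributions

**The model.** We keep the reporting restrictions of Section 4.1, but $F$ is now part of the private type. A user knows $F$ and cannot influence the realized demand. Payments may depend on the observed execution.

**The solution.** A user might claim that its job is likely to be short. To discourage this, we charge both for reserved capacity and for realized usage. The reservation charge also bounds the number of phases, which lets us serve every realized demand with the same probability.

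**Theorem 6.1** *In the online Bayesian setting with private demand distributions, there is a polynomial-time, Bayesian truthful, individually rational mechanism with expected welfare at least $\big(1-O(\sqrt{(k/C)\log\log(C/k)})\big)OPT$.*

**Proof.** Let $\eta=k/C$. In the capacity constraints of (P), replace $S$ by $S^\eta=\eta+(1-\eta)S$.

This lowers the optimum by at most a $2\sqrt\eta$ fraction. To see it, stop every plan as soon as $\sigma(t)<\sqrt\eta$. A stopped plan still completes with probability at least $1-\sqrt\eta$. The new load of each plan is at most $1+\sqrt\eta$ times its original load, so scaling by $1/(1+\sqrt\eta)$ restores feasibility.

Solve the modified program, and let $\psi(t)\ge0$ be optimal multipliers of its capacity constraints. Every plan used for a type maximizes
$$vF(Y(T))-\sum_t\psi(t)y(t)S^\eta(Y(t-1))\tag{9}$$
among all plans for that type.

Run ShadowSchedule with $q=1+\lceil\log_2(1/\eta)\rceil$, treating each demand as infinite with independent probability $\eta$. These *effective demands* have tail $S^\eta\ge\eta$, so no plan has more than $q$ phases. By Theorem 3.8, a job is served with probability at least $1-\delta_q$, for every scenario and every effective demand.

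Once a job is served, the cloud either knows its effective demand or knows that it exceeds $Y(T)$. All demands of the latter kind behave identically. The cloud can therefore simulate the event that this job is served. By Lemma 4.1, it can *accept* the job with overall probability exactly $1-2\delta_q$, for each scenario and effective demand.

An accepted job obtains its result if $D\le Y(T)$. Whether or not it finishes, it pays
$$\sum_t\psi(t)y(t)\big(\eta+(1-\eta)\mathbf 1[D>Y(t-1)]\big).$$
Other jobs obtain nothing and pay nothing.

Reporting a later deadline gives nonpositive utility. For any other report, the utility from the resulting plan is $1-2\delta_q$ times (9), evaluated at the true type. Truncating that plan at the largest true demand gives a plan for the true type and does not decrease (9). Truth-telling is thus optimal, and comparison with the zero plan gives individual rationality. The welfare is at least $(1-2\delta_q)(1-2\sqrt\eta)OPT$. $\square$

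We do not know whether the factor $\sqrt{\log\log(C/k)}$, or the prior over types, can be removed from this theorem.

## A Related Work

**Scheduling Problems.** For known demands and a common release time, Wu and Loiseau [23] improve the factor of [17] to $s/(s-1)$ and survey further results. We claim no improved rate for that special case. With adversarial online arrivals, Azar et al. [2] give a truthful mechanism whose ratio tends to two as the slackness grows, and without slackness no constant ratio is possible [6].

Our ability to drop jobs matters. When intervals of length up to $L$ must be allocated irrevocably to buyers arriving in arbitrary order, supply $B$ leaves a competitive ratio of $\Omega(\log L/(B\log\log L))$, even with known priors [8]. The model of [3] includes soft deadlines and uses a hindsight benchmark, so its guarantees are not directly comparable to ours.

Relaxations like (P) are standard for stochastic knapsack and bandit problems [13]. Asymptotically optimal policies are known for restless bandits with a fixed horizon and state space [15]. Deadline scheduling with job sizes revealed on arrival has been studied as a restless bandit in [24]. Theorem 3.9 is uniform over all horizons and job descriptions.

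**Rounding.** Theorem 3.8 is a form of online contention resolution [11] in which acceptance can be revoked. For $B$ identical items, the optimal online loss is $\Theta(1/\sqrt B)$ [1, 14], and Theorem 5.1 uses the same binomial fluctuation as the classical lower bound.

Cores are three-sided rectangles in the time-price plane. Such rectangles were used for scheduling in [4]. Ordering geometric objects so that each has a simple set of conflicts with its predecessors is an idea from [10, 22]. Step 3 of the algorithm is a variant of trunk reservation [18], and Lemma 3.5 is a standard chaining argument with brackets [21]. To our knowledge, the shadows and the damped floors are new.

**Mechanism Design.** Theorem 4.2 follows the scaled fractional VCG method of Lavi and Swamy [20]. Theorem 4.3 follows the relaxations of Alaei [1] and Bhawalkar et al. [5]. Bernoulli factories were used to obtain exact truthfulness in [9], and to equalize selection probabilities in [5]. Our contribution to these mechanisms is the rounding theorem that they require.

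## B Proofs Omitted from Section 3

**Proof of Lemma 3.1.** Fix a policy, a user and its type. Fix also the other types, the other demands and the policy's random choices. Let $y$ be the work that the job receives when its demand is the largest possible. This random plan is independent of the job's actual demand $D$. The actual run agrees with this run until the job finishes. Hence the job completes exactly when $D\le Y(T)$, and it is allocated at least $y(t)\mathbf 1[D>Y(t-1)]$ in slot $t$. Taking expectations gives a mixture of plans that satisfies (P).

We next restrict plans to a finite grid. Let $\Lambda=(\{0\}\cup\operatorname{supp}F)+\kappa\mathbb Z$, and draw a single uniform $U\in(0,1)$. For consecutive grid points $g<g'$, round $w\in[g,g')$ up if $(w-g)/(g'-g)>U$, and down otherwise. This map is monotone, fixes grid points, commutes with adding $\kappa$, and preserves means.

Applying the map to every $Y(t)$ therefore gives a plan $y'$ with $\mathbb Ey'(t)=y(t)$. Since $S$ is constant on $[g,g')$, we have $S(Y'(t))\le S(Y(t))$ for all $t$. So the completion probability does not decrease, and the expected load in no slot increases. The same holds for the loads defined by $S^\eta$ in Section 6.

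Grid plans are paths through the nodes $(t,Y(t))$ of a layered graph, which has $O(T^2|\operatorname{supp}F|)$ nodes. Each arc determines a load, and the final node determines the completion probability. Thus (P) can be written with one flow for each user and type, coupled by the capacity constraints. Decomposing these flows into paths gives polynomially many scenarios. $\square$

**Proof of Lemma 3.5.** For $\xi\in\Phi_a$, let $m_a(\xi)$ be the expected sum of $\omega f_a(\xi)$ over all items. This function is nondecreasing, with values in $[0,M]$. A product of factors in $[0,1]$ increases by at most the sum of their increases, and the same is true of a maximum. Hence, for $\varphi\le\varphi'$ coordinatewise,
$$\mathbb EN(\varphi')-\mathbb EN(\varphi)\le\sum_a\big(m_a(\varphi'_a)-m_a(\varphi_a)\big).$$

For $l\ge0$, obtain $\varphi^l$ by raising each coordinate of $\varphi$ to the largest element with the same value of $\lfloor2^lm_a/M\rfloor$. Then $\varphi^{l-1}\ge\varphi^l\ge\varphi$, and $\varphi^l$ determines $\varphi^{l-1}$. There are at most $(2^l+1)^4\le e^{3(l+1)}$ possible values of $\varphi^l$, and
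$$\mathbb EN(\varphi^l)\le\mathbb EN(\varphi)+4M2^{-l}.$$
The difference $\Delta_l=N(\varphi^{l-1})-N(\varphi^l)$ is a sum of independent $[0,1]$ variables, with mean at most $8M2^{-l}$.

Let $l_0\ge0$ be the smallest integer with $2^{l_0}\ge\lambda^2M$, and let $u_l=u+4(l+1)$. Apply (7) and a union bound. Except with probability $\sum_{l\ge0}e^{3(l+1)-u_l}\le e^{-u}$, every $\varphi$ satisfies
$$N(\varphi^{l_0})\le(1+\lambda)\mathbb EN(\varphi^{l_0})+u_{l_0}/\lambda,\qquad\Delta_l\ge\mathbb E\Delta_l-4\sqrt{M2^{-l}u_l}\quad(l>l_0).$$
For every $l_1>l_0$, we have $N(\varphi)\le N(\varphi^{l_1})=N(\varphi^{l_0})-\sum_{l_0<l\le l_1}\Delta_l$. Substitute the two bounds, telescope the expectations, and let $l_1\to\infty$. Using $M2^{-l_0}\le\lambda^{-2}$, we get
$$N(\varphi)\le(1+\lambda)\mathbb EN(\varphi)+\frac1\lambda\Big(4+u_{l_0}+4\sum_{l\ge1}2^{-l/2}\sqrt{u_{l_0}+4l}\Big).$$
The expression in parentheses is $O(u_{l_0})=O(u+\ln(2+\lambda^2M))$. $\square$

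## C Proofs Omitted from Section 4

**Proof of Lemma 4.1.** Huber [16] proves the following. If $c>1$ and $\xi\in(0,1)$ are known and $cp\le1-\xi$, then a coin of bias $cp$ can be generated from at most $9.5c/\xi$ tosses of a coin of bias $p$, in expectation. With $c=1/(2\zeta)$ and $\xi=1/2$, this gives a coin of bias $p/(2\zeta)$ at expected cost $O(1/\zeta)$.

Draw $N$ with $\Pr[N=l]=(1-2\zeta)(2\zeta)^l$ for $l\ge0$. Output one if and only if $N$ independent coins of bias $p/(2\zeta)$ all show one. This happens with probability
$$\sum_{l\ge0}(1-2\zeta)p^l=\frac{1-2\zeta}{1-p}.$$
Since $\mathbb EN\le4\zeta$, the expected cost is $O(1)$. $\square$
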